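# The Worst-Case Regret of Pooled Confidence Bounds in Online Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

When demand decreases with price, outcomes observed at lower prices can be pooled into the upper confidence bound of a higher price. Trovò, Paladino, Restelli and Gatti built the policies UCB1-M and UCB-LM on this idea. They observed that the advantage of pooling grows with the number $K$ of prices, although their regret bounds show no advantage. We ask whether pooling eventually makes additional prices harmless, and at what level the regret then settles.

We determine the worst-case regret for every $K$, up to logarithmic factors. Over $N$ rounds, that of UCB1-M is
$$K+\min\{\sqrt{KN},\,N^{4/5}\}.$$
Pooling therefore does produce a plateau, but at $N^{4/5}$, polynomially above the optimal rate $N^{2/3}$. For UCB-LM with maximum conversion rate $\nu\ge N^{-1/2}$, the answer is $\nu K+\min\{\sqrt{\nu KN},\nu^{3/5}N^{4/5}\}$. The lower bound comes from an instability of optimism: one late run of good luck can make the policy test separately many prices that it had already ruled out together.

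## 1. Introduction

A seller offers one of $K$ prices to each of $N$ buyers and sees only whether the buyer purchases. A long menu of prices approximates the best price well. It is also expensive to explore: the guarantee of a general-purpose bandit policy such as UCB1 [2] grows as $\sqrt{KN}$.

Monotonicity of demand suggests a way out. A price converts no better than any lower price, so a whole interval of prices can be assessed from one pooled sample. Trovò et al. [1] turned this observation into the policy UCB1-M. It computes a confidence bound from every interval that ends at a given price, keeps the smallest, and acts optimistically. Their UCB-LM also uses a known bound on the conversion rates. In most of their experiments, pooling helps more as the menu grows.

If neighbouring prices share their samples, one may hope that refining the menu eventually costs nothing. The policy would then find the right resolution by itself. We ask how far this hope is justified:

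> *Does the regret of the pooled policies stop growing with the number of prices, and if so, where does it stop?*

### 1.1. Related Works

The closest work is [1]. Its Theorems 1 and 5 bound the regret of the pooled policies by that of their unpooled counterparts, plus a term due to a union bound. In the worst case this gives $\tilde O(\sqrt{KN})$ for UCB1-M. We know of no sharper finite-time analysis of these policies, and of no lower bound specific to them.

Kleinberg and Leighton [3] showed that the optimal worst-case regret for pricing is $\tilde\Theta(N^{2/3})$, attained on a grid of about $N^{1/3}$ prices. Adaptive discretization [4, 5] improves this rate on benign instances. Other works obtain better rates from finitely many valuations [6] or from offering several purchase options [7]. These methods control which prices are tried. The policies of [1] leave that choice entirely to the index.

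Monotone success probabilities also arise in wireless rate selection [8], and general methods attain the optimal logarithmic regret on a fixed structured instance [9]. Lattimore and Szepesvári [10] showed that optimism can miss the optimal logarithmic constant in linear bandits. The failure found here concerns the exponent of the worst-case regret.

Minima over intervals are a standard way to build confidence bands in isotonic regression [11]. Our upper bound extends the usual UCB analysis [2]. Our lower bound places its instances on an equal-revenue curve, as in [3], and uses ladder epochs of random walks [12].

### 1.2. Original Contributions

- We prove that, apart from the initial play of each arm, the regret of UCB1-M is $\tilde O(N^{4/5})$ on every menu. This follows from an instance-dependent bound in which many arms do not appear.
- We prove a matching lower bound for every $K$. For $K\le N^{3/5}$, pooling improves the worst-case guarantee of UCB1 by at most logarithmic factors. It is polynomially suboptimal as soon as $K$ polynomially exceeds $N^{1/3}$.
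- We determine the dependence on the maximum conversion rate $\nu$. The worst-case regret of UCB-LM on long menus stays within logarithmic factors of $\nu N$ until $N\approx\nu^{-2}$. An optimal policy starts to learn at $N\approx\nu^{-1}$.

These results concern exponents. The constants in the lower bound are very large, and nothing here contradicts the gains measured in [1] with at most 33 prices.

### 1.3. Paper Organization

Section 2 defines the model and the policies. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. Appendix A contains the proofs.

## 2. Problem Formulation

### 2.1. Pricing Model

An instance consists of prices $0<a_1<\dots<a_K\le1$ and conversion rates $\mu_1\ge\dots\ge\mu_K$, with $2\le K\le N$. Playing arm $i$ gives a fresh Bernoulli outcome $x$ of mean $\mu_i$ and the reward $a_ix$. Put $r=\max_ia_i\mu_i$ and $\Delta_i=r-a_i\mu_i$. If $i_t$ is the arm played at round $t$, the regret is $\overline R_N=\mathbb E\sum_{t\le N}\Delta_{i_t}$.

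### 2.2. The Pooled Policies

A *pool* is an interval of arms $P=[j,i]$. At a given round, $|P|$ is the number of outcomes previously observed on its arms, and $\sum_P$ runs over these outcomes. Define
$$U_t(P)=\frac1{|P|}\sum_Px+\sqrt{\frac{c_{i,t}}{|P|}},\qquad c_{i,t}=2\nu(4\log t+\log i).$$

**Algorithm 1 (the pooled policy of [1]).**

1. For $t\le K$, play arm $t$.
2. For $t>K$, compute $u_{i,t}=\min_{j\le i}U_t([j,i])$ and play an arm with the largest *index* $a_iu_{i,t}$.

UCB1-M is the case $\nu=1/4$ with arbitrary rates. UCB-LM is the case $\nu=\mu_{\max}\le1/2$ with all rates at most $\nu$. In both cases, rates are at most $4\nu$ and variances are at most $\nu$. Our results cover both policies, with any rule for breaking ties.

We write $\bar c=10\nu\log N$, so that $c_{i,t}\le\bar c$. The notations $\tilde O$ and $\tilde\Theta$ hide absolute powers of $\log N$.

## 3. What Pooling Gains

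For $j\le i$, let $\Delta_{ji}=r-a_i\mu_j$. Call arm $i$ *screened* if some $j\le i$ satisfies
$$\Delta_{ji}>0\quad\text{and}\quad i-j+1\ge16\bar c/\Delta_{ji}^2.$$
The initial outcomes of the arms $j,\dots,i$ suffice to rule out such an arm.

**Theorem 1.** *For every instance and every $\gamma\ge0$, Algorithm 1 satisfies*
$$\overline R_N\le\sum_{i=1}^K\Delta_i+N\gamma+\sum_{i\text{ not screened},\ \Delta_i>\gamma}\frac{16\bar c}{\Delta_i}+8\nu.$$

Monotonicity limits the number of unscreened arms, which gives the plateau.

**Theorem 2.** *For an absolute constant $C$ and every instance,*
$$\overline R_N\le\sum_{i=1}^K\Delta_i+C\min\Big\{\sqrt{\nu KN\log N},\ \nu^{3/5}N^{4/5}\log^{2/5}N\Big\}.$$

## 4. What Pooling Loses

The benchmark is the following version of the rate in [3], with its dependence on $\nu$ made explicit.

**Proposition 1.** *Let $\nu N\ge8$. Every policy has regret $\Omega(\min\{\sqrt{\nu KN},(\nu N)^{2/3}\})$ on some instance with at most $K$ prices and rates at most $\nu$. Algorithm 1 attains this rate, up to logarithms, if the menu is first thinned to at most $(\nu N)^{1/3}$ prices.*

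The proof of Theorem 2 looks wasteful, since it charges every unscreened arm as though it had to be ruled out alone. Our main result shows that it is tight.

**Theorem 3.** *There are absolute constants $C,N_0$ with the following property. Let $N\ge N_0$, $2\le K\le N$ and $N^{-1/2}\le\nu\le1/2$. On some instance with at most $K$ prices and rates at most $\nu$, Algorithm 1 satisfies*
$$\overline R_N\ge\frac{\min\{\sqrt{\nu KN},\ \nu^{3/5}N^{4/5}\}}{\log^CN}.$$

The initialization alone costs at least $\nu(K-1)/2$ if all rates equal $\nu$, one price is $1$, and the others are at most $1/2$. We obtain the full answer.

**Corollary 1.** *In the range of Theorem 3, the worst-case regret of Algorithm 1 over instances with at most $K$ prices is*
$$\tilde\Theta\Big(\nu K+\min\{\sqrt{\nu KN},\ \nu^{3/5}N^{4/5}\}\Big).$$

### 4.1. The Mechanism

We describe the construction informally, for constant $\nu$ and without logarithms. It repeats the following group of arms about $1/\gamma$ times:

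- an optimal arm, the *anchor*;
- a slightly more expensive arm, the *gate*;
- $k$ closely spaced arms above the gate, the *followers*.

The gate and the followers convert at the anchor's rate minus $\gamma$. About $\gamma^{-2}$ plays of the gate rule them all out, and for a long time this is what happens. Meanwhile the anchor collects many outcomes. The pools containing it then put an almost rigid ceiling on the confidence bounds of the group.

Now fix a follower $j$. The sum of the outcomes from the gate up to $j$ is a random walk, whichever of these arms the policy chooses. With probability $1/\mathrm{polylog}\,N$, it makes a late upward excursion that lifts the bound of this pool well above the ceiling.

Among arms held at the ceiling, the most expensive has the largest index. The excursion can therefore proceed only if follower $j+1$ cancels it with failures of its own. This takes about $\gamma^{-2}$ plays, none of which helps a cheaper arm.

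The argument applies to every $j$. By linearity of expectation, the policy pays for each follower separately. The construction allows $k\approx\gamma^{-2}$, which gives $N\approx\gamma^{-5}$ and regret $\gamma^{-4}\approx N^{4/5}$.

## 5. Conclusions and Future Works

Table 1 summarizes the answer for UCB1-M. Pooling bounds the cost of a long menu, but the resolution of the menu still has to be controlled.

| Number of prices | UCB1-M | Best policy |
|---|---|---|
| $K\le N^{1/3}$ | $\sqrt{KN}$ | $\sqrt{KN}$ |
| $N^{1/3}\le K\le N^{3/5}$ | $\sqrt{KN}$ | $N^{2/3}$ |
| $N^{3/5}\le K\le N^{4/5}$ | $N^{4/5}$ | $N^{2/3}$ |
| $N^{4/5}\le K\le N$ | $K$ | $N^{2/3}$ |

*Table 1: Worst-case regret, up to logarithmic factors.*

Our hard menus are unevenly spaced, and the proof uses the growth of $\log t$ in the index. The exponents for evenly spaced prices, for an index tuned to the horizon, and for the variance-based policy UCBV-M remain open.

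## Appendix A. Proofs of the theorems

### Appendix A.1. Proof of Theorem 1

Fix a pool and list its outcomes in the order drawn. Their deviations from the corresponding rates are martingale differences, which we continue with zeros after the last draw. Let $D_n$ be the sum of the first $n$. The Chernoff method gives
$$\mathbb P(D_n\le-y)\le e^{-y^2/(2vn)},\tag{1}$$
where $v$ may be either $1/4$ or any upper bound on the rates. Freedman's inequality [13] gives
$$\mathbb P\big(D_n>\sqrt{2\nu nz}+2z/3\big)\le e^{-z}.$$

Let $\bar\mu(P)$ be the average of the rates behind the outcomes of $P$. Take $z=5\log N$ and a union bound over at most $N^3$ pairs $(P,n)$. On an event $\mathcal E$ of probability at least $1-N^{-2}$, all pools at all rounds satisfy
$$\sum_Px-|P|\bar\mu(P)\le\sqrt{\bar c|P|}+\frac{\bar c}{3\nu}.\tag{2}$$
Consequently,
$$U_t(P)\le\bar\mu(P)+3\sqrt{\bar c/|P|}\qquad\text{if }|P|\ge\bar c/\nu^2.\tag{3}$$

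Call a round *optimistic* if its largest index is at least $r$. Apply (1) with $v=\nu$ to the pools ending at an optimal arm $i^*$. Round $t$ fails to be optimistic with probability at most $i^*\cdot t\cdot t^{-4}/i^*=t^{-3}$.

On $\mathcal E$, if arm $i$ is played in an optimistic round and $\Delta_{ji}>0$, then
$$|[j,i]|<16\bar c/\Delta_{ji}^2.\tag{4}$$
Otherwise (3) would apply, because $\Delta_{ji}\le4\nu$. It would give $a_iu_{i,t}\le a_i\mu_j+\frac34\Delta_{ji}<r$.

So screened arms are never played in such rounds. Taking $j=i$ shows that any other suboptimal arm is played in at most $16\bar c/\Delta_i^2$ of them. Arms with $\Delta_i\le\gamma$ cost at most $N\gamma$ in total. Non-optimistic rounds and the failure of $\mathcal E$ each cost at most $4\nu$ in expectation. ∎

### Appendix A.2. Proof of Theorem 2

Ignoring screening and taking $\gamma=\sqrt{\bar cK/N}$ gives the first bound.

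For the second, fix $g\le4\nu$ and partition the arms by the value of $\lfloor2\mu_i/g\rfloor$. This produces at most $12\nu/g$ intervals. If $j$ is the first arm of the interval containing $i$ and $\Delta_i>g$, then
$$\Delta_{ji}\ge\Delta_i-(\mu_j-\mu_i)>g/2.$$
Each interval thus contains at most $64\bar c/g^2$ unscreened arms with gap above $g$. Summing over $g=\gamma,2\gamma,4\gamma,\dots$ bounds the sum over unscreened arms in Theorem 1 by $O(\nu\bar c^2/\gamma^4)$. Choose $\gamma=(\nu\bar c^2/N)^{1/5}$. ∎

### Appendix A.3. Proof of Proposition 1

Let $J=\min\{K,\lfloor(\nu N)^{1/3}\rfloor\}$. Use the prices $a_i=(J+i)/(2J)$ and rates $\nu/(4a_i)$, for $i\le J$. Consecutive rates differ by at least $\nu/(8J)$.

Some arm has at most $N/J$ expected plays. Raise its rate by $g=\sqrt{\nu J/N}/100\le\nu/(100J)$, which preserves monotonicity. The divergence between the two laws of the history is at most $(N/J)\,8g^2/\nu$. By Pinsker's inequality, the raised arm still has at most $0.52N$ expected plays. The regret is therefore $\Omega(Ng)$.

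For the upper bound, use Theorem 2 directly if $J=K$. Otherwise, first keep only the lowest price in each of $J$ equal subintervals of $(0,1]$. This loses at most $4\nu N/J$. ∎

### Appendix A.4. Proof of Theorem 3

Put $\Lambda=\log N$ and $\lambda=\lceil\log\Lambda\rceil$. Let $D\ge10$ be an absolute constant, fixed at the end. The constants in Lemmas 1–6 do not depend on $D$. We take $N$ sufficiently large throughout.

#### Parameters and instance

Let
$$K'=\Lambda^{-2D}\min\{K,\nu^{1/5}N^{3/5}\}.$$
It suffices to prove a lower bound of $\sqrt{\nu K'N}/\mathrm{polylog}\,N$. Proposition 1 does so if $K'<(\nu N)^{1/3}$. Otherwise define
$$h=\sqrt{\frac{\nu N}{K'\Lambda^D}},\quad\gamma=\frac\nu h,\quad n_0=\frac{h^2}\nu,\quad k=\Big\lfloor\frac{K'}h\Big\rfloor,\quad m=\Big\lfloor\frac h{4000}\Big\rfloor,$$
$$T_*=\lceil\Lambda^3n_0\rceil,\qquad\eta=\frac{20\lambda\gamma}\Lambda,\qquad\delta=\frac\gamma{k\Lambda^4}.$$
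Since $h^2\ge(\nu^2N)^{2/5}\Lambda^D$ and $\nu K'\le(\nu^2N)^{3/5}$, we have
$$h\ge\Lambda^5,\qquad1\le k\le n_0,\qquad hkn_0\Lambda^D\le N.\tag{5}$$
We often use $\gamma n_0=h$ and $\bar c=10\Lambda n_0\gamma^2$.

Set $r=\nu/800$. For $w=1,\dots,m$, form a group with $q=\nu/400-2w\gamma$ and $\mu=q-\gamma$:

- Its *anchor* has price $r/q$ and rate $q$.
- Its *light arms*, numbered $j=0,\dots,k$, have rate $\mu$ and prices $r/b_j$, where $b_j=q-\eta-j\delta$. Light arm $0$ is the *gate*, and the others are the *followers*.

Below all groups, add $\lceil k\Lambda^3\rceil$ padding arms of rate $\nu/400$, with distinct prices smaller than $r/(1+\sqrt{\bar c})$. They make $\log i$ almost constant within each group.

This is a valid instance. Its rates lie in $[\nu/600,\nu/400]$, and the group prices lie in $[1/2,3/4]$. Anchors are optimal and light arms have gap at least $\gamma/4$. The number of arms lies between $N^{1/7}$ and $hk\le K$, so $\nu\Lambda\le c_{i,t}\le\bar c$ after initialization.

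Within a group we use the local numbering of light arms, and write $P_j=[0,j]$ and $\sigma=\mu+\gamma/4$. A *replay* is a play after initialization.

Define the *score* of a pool at level $u$ by
$$S_t(P,u)=|P|\,(U_t(P)-u).$$
If the pool $Q$ immediately follows $P$, then
$$S_t(P\cup Q,u)\ge S_t(P,u)+\sum_Q(x-u).\tag{6}$$
If $P$ ends at light arm $l$ and $Q=[l+1,i]$ consists of followers, then also
$$S_t(P\cup Q,u)\le S_t(P,u)+\sum_Q\Big(x-u+\frac\beta2\Big)+(i-l)\delta V,\tag{7}$$
where $\beta=\sqrt{c_{l,t}/|P|}$ and $V=|P\cup Q|+T_*$. This follows from concavity of the square root and
$$(\sqrt{c_{i,t}}-\sqrt{c_{l,t}})\sqrt V\le\frac{(i-l)\sqrt{\nu V}}{k\Lambda^3}\le(i-l)\delta V.$$

#### Controlling the followers

Call a replay of follower $i$ *$\theta$-admissible* if, just before it,
$$\sum_{[l+1,i]}(x-\sigma)\ge-(i-l)\theta\qquad\text{for all }0\le l<i.$$

**Lemma 1.** *Fix a group, $\theta>0$ and $z\ge1$. With probability at least $1-3e^{-z}$, the following holds. As long as all replays of its followers have been $\theta$-admissible, every pool $Q$ of its followers satisfies*
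$$\sum_Q(x-\sigma)\ge-O(k\theta+zh).$$

*Proof.* Let $y_1,\dots,y_k$ be the initial outcomes, extended by independent copies. Put
$$W_s=\sum_{l\le s}(y_l-\mu),\qquad Y_s=\sum_{l\le s}(y_l-\sigma+\theta).$$
We have $\mathbb Ee^{\pm(y-\mu)/h}\le e^{\mu/h^2}$ and $k\mu/h^2\le1/400$. By Doob's inequality,
$$\max_{s\le k}|W_s|\le zh\tag{8}$$
except with probability $2.1e^{-z}$.

Call $s$ a *record* if $Y_s\ge Y_l$ for all $0\le l<s$. Let $\rho$ count the records $s\le k$ with $y_s=1$. We claim that $\rho=O(k\theta+zh)$. If $\theta\ge\sigma$, then (8) gives $\rho\le k\mu+W_k\le k\theta+zh$.

Suppose $\theta<\sigma$. After each counted record, a success occurs within $\lfloor1/(2\sigma)\rfloor$ steps with conditional probability at least $1/3$. In that case the first such success is the next counted record, and is higher by at least $1/2$. Under (8), $\max_{s\le k}Y_s\le H:=k\theta+zh$. So $\rho>\lceil24H\rceil$ requires that at most $2H$ of the first $\lceil24H\rceil$ trials succeed. By Hoeffding's inequality this has probability at most $e^{-3H}$, which proves the claim.

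Only records can be replayed admissibly. Indeed, let $s$ be a non-record and $l$ the last record before it, or $l=0$ if there is none. The first replay in $[l+1,s]$, of $s'$ say, would require $Y_{s'}\ge Y_l$, which is false.

Taking $l=s-1$ in the definition shows that the replays of a record $s$ contribute at least $-\theta-y_s$ to $\sum(x-\sigma)$. Replays thus contribute at least $-k\theta-\rho$ to any pool of followers. Initial outcomes contribute at least $-2zh-h/4$. ∎

Let $\mathcal G$ be the intersection of the following events:

- the event $\mathcal E$;
- the events of Lemma 1 for all groups, with $z=3\Lambda$ and $\theta=2^s\delta$ for integers $0\le s\le3\Lambda$;
- the event that all pools always satisfy $\sum_Px-|P|\bar\mu(P)\ge-\frac17\sqrt{\nu\Lambda|P|}$.

By (1) with $v=\nu/400$ and a union bound, $\mathbb P(\mathcal G^c)=O(1/N)$. On $\mathcal G$, a pool ending at $i$ satisfies
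$$U_t(P)\ge\bar\mu(P)+\tfrac67\sqrt{c_{i,t}/|P|}.\tag{9}$$
Hence all rounds are optimistic, and padding arms are never replayed. By (4), each light arm has $O(\Lambda n_0)$ outcomes.

A *class* is the set of arms with a given rate. There are $2m+1$ classes, with rates at least $\gamma$ apart. Let $M_t$ be the maximum of $T_*$ and the numbers of outcomes of the classes at round $t$.

**Lemma 2.** *On $\mathcal G$, suppose follower $i$ is replayed at round $t$. Let $0\le l<i$, let $P$ attain $u_{l,t}$, and let $Q=[l+1,i]$. Then*
$$\sum_Q(x-\sigma)\ge-O\big((i-l)\delta(|P\cup Q|+T_*)\big),\qquad|P\cup Q|=O(M_t).$$

*Proof.* Put $u=u_{i,t}$. Optimism and the choice of $i$ give $u\ge b_i$ and $u_{l,t}\le ub_l/b_i$. By (2), $|P|u_{l,t}=O(\nu(|P|+T_*))$. Therefore
$$S_t(P,u)\le|P|u_{l,t}\frac{(i-l)\delta}{b_l}=O\big((i-l)\delta(|P|+T_*)\big).\tag{10}$$

The same two inequalities give $u-\mu\ge(1-o(1))\gamma$ and $u_{l,t}-\mu\le(1+o(1))(u-\mu)$. By (9), $\beta\le\frac76(u_{l,t}-\mu)$. It follows that $u-\beta/2\ge\sigma$. Since $S_t(P\cup Q,u)\ge0$, inequalities (7) and (10) prove the first claim.

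For the second, split $P\cup Q$ into three parts. Their rates are at least $u+\gamma$, in $(u-\gamma/2,u+\gamma)$, and at most $u-\gamma/2$, respectively. Let their sizes be $T^+,T^0,T^-$. The middle part meets at most two classes, so $T^0\le2M_t$.

The last part is a pool ending at $i$, so its bound is at least $u$. Let $L$ be the sum, over its outcomes, of $u$ minus the rate. By (2),
$$\gamma T^-/2\le L\le2\sqrt{\bar cT^-}+\bar c/(3\nu).$$
Thus $T^-$ and $L/\gamma$ are $O(\Lambda n_0)$. Finally, (9) and (10) give
$$\gamma T^+-\gamma T^0/2-L\le S_t(P,u)\le o\big(\gamma(|P|+T_*)\big).$$
These bounds imply $T^++T^0+T^-=O(M_t)$. ∎

#### The anchors are played regularly

**Lemma 3.** *On $\mathcal G$, if an anchor has $T$ outcomes at round $t$, then*
$$M_t=O(T+T_*),\qquad t=O(m(T+T_*)).$$
*If it is played at that round and $T\ge T_*$, then $t=\Omega(mT)$.*

*Proof.* Every arm below an anchor has rate at least $q+\gamma$. In a pool ending at the anchor, either those arms supply half of the outcomes or the pool has size at most $2T$. By (9), the anchor's index is at least
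$$r+\tfrac12\min\{\gamma/2,\ 0.6\sqrt{\nu\Lambda/T}\}.$$
By (3), an anchor with $T'\ge T_*$ outcomes has index at most $r+O(\sqrt{\nu\Lambda/T'})=r+o(\gamma)$. When such an anchor is played, every anchor must therefore have $\Omega(T')$ outcomes. This proves the last claim. It also shows that every anchor has $O(T+T_*)$ outcomes at round $t$.

By Lemma 2, all replays of followers before round $t$ are $O(\delta M_t)$-admissible. If the followers of a group have $n$ outcomes, Lemma 1 and (2) give
$$\gamma n/4\le\sqrt{\bar cn}+\bar c/(3\nu)+O(k\delta M_t+\Lambda h).$$
Hence $n=O(\Lambda n_0+M_t/\Lambda^4)=o(M_t)$. Gates also have $o(M_t)$ outcomes, and the padding has at most $T_*$. So $M_t$ equals $T_*$ or the count of an anchor. Conclude with $t-1\le(2m+1)M_t$. ∎

From now on, fix a group.

**Lemma 4.** *On $\mathcal G$, suppose its anchor has at least $T_*$ outcomes at round $t$.*

*(a) If $|P_l|=O(\Lambda n_0)$, every pool that contains the anchor and ends at light arm $l$ has bound at least $q-O(\gamma/\Lambda^2)$.*

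*(b) If the anchor is played, then*
$$\sqrt{c_{0,t}/|P_0|}\le\tfrac76\gamma,\qquad|P_0|\ge0.7\Lambda n_0,\qquad S_t(P_0,q)\le-7\lambda h.$$

*Proof.* A pool as in (a) has average rate at least $q-\gamma|P_l|/T_*$, and (9) applies.

For (b), the anchor's bound is at most $q+O(\gamma/\Lambda)$ by (3). Comparing indices gives $u_{0,t}\le q-\eta/2$. By (a), this value is attained by $P_0$. The first two inequalities follow from (9), and the third from $S_t(P_0,q)\le-|P_0|\eta/2$. ∎

#### A long quiet period

Call the group *calm* at a round if its followers have at most $C_1n_0$ outcomes and
$$\Big|\sum_{[1,l]}(x-q)\Big|\le C_1h\qquad\text{for all }l\le k.$$

**Lemma 5.** *For a suitable absolute $C_1$, with probability at least $1/2$ the group is calm at all rounds after initialization.*

*Proof.* Consider two random walks with steps $x-\sigma$. One uses all outcomes of the followers in the order drawn, and the other uses the outcomes of the gate. Extend both by fresh outcomes. Each has drift $-\gamma/4$ and satisfies $\mathbb Ee^{(x-\sigma)/h}\le1$. So each rises $zh$ above its value at a given step with probability at most $e^{-z}$.

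We intersect $\mathcal G$ with three events.

1. The event of Lemma 1 holds with $\theta=h/k$ and $z=5$. Write its lower bound as $-C'h$.
2. The followers' walk never exceeds $3h$, and it falls below $-C'h$ within $O(n_0)$ steps. By Wald's identity and Markov's inequality, this has probability at least $0.85$ for a suitable constant.
3. Within the $O(\Lambda n_0)$ steps allowed by (4), the gate's walk never rises $5\lambda h$ above an earlier value.

For the third event, split the steps into $O(\Lambda)$ blocks of length $\lceil n_0\rceil$. As in (8), the walk dips more than $(2\lambda+1)h$ below its starting value within a block with probability $O(\Lambda^{-2})$. It ever rises $2\lambda h$ above that value with probability at most $\Lambda^{-2}$. The third event thus has probability $1-O(1/\Lambda)$, and the whole intersection has probability at least $1/2$.

On this intersection, we show by induction that all replays of followers are $(h/k)$-admissible. Suppose this holds before round $t$. By event 1, the followers' walk has not fallen below $-C'h$. By event 2, they have $O(n_0)$ outcomes. The sum of $x-\sigma$ over a prefix $[1,l]$ is at least $-C'h$. It is at most $(3+C')h$, being the total minus a suffix. Hence the group is calm at round $t$.

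If the anchor has at most $T_*$ outcomes, then $M_t=O(T_*)$ by Lemma 3. Lemma 2 makes a replay at round $t$ admissible with $\theta=O(\delta T_*)=o(h/k)$.

Otherwise, let $s<t$ be the anchor's latest play. Lemma 4(b) applies at $s$, and Lemma 3 gives $t/s=O(1)$. The growth of $c_{0,\cdot}$ from $s$ to $t$ therefore adds $O(h)$ to the gate's score. With $c_{0,s}$ held fixed, each new outcome $x$ of the gate adds at most $x-q+7\gamma/12\le x-\sigma$. By event 3,
$$S_t(P_0,q)\le-2\lambda h+O(h).$$

Calmness and (7) now give $S_t(P_l,q)\le-\lambda h$ for every $l$. Thus $U_t(P_l)\le q-\Omega(\lambda\gamma/\Lambda)$. By Lemma 4(a), no pool attaining $u_{l,t}$ contains the anchor. In Lemma 2 we then have $|P\cup Q|=O(\Lambda n_0)$, so again $\theta=O(\delta T_*)=o(h/k)$ suffices. ∎

#### A late excursion

Let $t_0=\lceil hkn_0\Lambda^7\rceil$. On $\mathcal G$, Lemma 3 shows that the anchor has at least $kn_0\Lambda^6$ outcomes from round $t_0$ on. It also shows that the anchor's last play occurs at a round $\Omega(N)$.

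**Lemma 6.** *On $\mathcal G$, let $t\ge t_0$ and let $v$ be a light arm. Suppose the arm played belongs to the group and is cheaper than $v$. If followers $1,\dots,v$ have at most $3\lambda n_0$ outcomes, then $S_t(P_v,q)\le h$.*

*Proof.* Let $u$ be the confidence bound of the played arm. Applying (3) to the pool from the anchor to that arm gives $u\le q+O(\gamma/\Lambda^2)$. Its index is at least $r$ and at least that of $v$. It follows that $u_{v,t}\le u-\delta$.

Consider a pool that ends at $v$ and contains the anchor. Write it as $P\cup Q$, where $P$ ends at the played arm. Then $U_t(P)\ge u$ and $|Q|=O(\Lambda n_0)$. By (6) and the lower deviation bound in $\mathcal G$,
$$S_t(P\cup Q,u-\delta)\ge|P|\delta-2\gamma|Q|-\sqrt{\bar c|Q|}\ge h\Lambda^2-O(h\Lambda)>0.$$
So this pool does not attain $u_{v,t}$. Nor does a pool of followers alone, whose bound exceeds $q+\gamma$ by (9).

Therefore $P_v$ attains $u_{v,t}$, and $S_t(P_v,q)\le O(\Lambda n_0)\cdot O(\gamma/\Lambda^2)\le h$. ∎

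Fix $j\in\{0,\dots,k-1\}$. Work on $\mathcal G$ and suppose the group is calm at round $t_0$.

Just before the gate's latest play, its own bound was at least $b_0=q-\eta$. Hence $S_{t_0}(P_0,q)\ge-\eta|P_0|-1$. By calmness and (6),
$$S_{t_0}(P_j,q)\ge-C_2\lambda h$$
for an absolute constant $C_2$. We now fix $D=C_2+10$.

List the outcomes drawn from $P_j$ from round $t_0$ on, extended by fresh outcomes. Let $Z_n$ be the sum of $x-q$ over the first $n$. All arms of $P_j$ have the same rate. So $Z$ is a random walk independent of the history before $t_0$, whatever the policy does.

By Lemma 4(b), $|P_j|\ge0.7\Lambda n_0$. Also $\sqrt{c_{j,t}}-\sqrt{c_{j,t_0}}\ge4\nu\log(t/t_0)/\sqrt{\bar c}$. Thus, if $n$ new outcomes have been drawn before round $t$,
$$S_t(P_j,q)\ge-C_2\lambda h+Z_n+h\log(t/t_0).\tag{11}$$

Put $n_1=\lambda\lceil n_0\rceil$ and define
$$\mathcal H_j=\Big\{\min_{n\le n_1}Z_n\ge-h,\quad Z_{n_1}\ge(C_2+1)\lambda h\Big\}.$$
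Over a block of $\lceil n_0\rceil$ steps, the increment of $Z/h$ has mean $-1+o(1)$ and variance in $[1/700,1/300]$. Its steps are at most $1/h=o(1)$ in absolute value. By the invariance principle, with probability at least an absolute constant $\kappa>0$ the increment stays above $-1$ throughout the block and ends above $C_2+1$. Concatenating $\lambda$ blocks gives
$$\mathbb P(\mathcal H_j)\ge\kappa^\lambda\ge\Lambda^{-C_3}.$$

Suppose that $\mathcal H_j$ also holds. We first show that more than $n_1$ new outcomes are drawn from $P_j$. At the anchor's last play, (5) gives $\log(t/t_0)\ge(C_2+2)\lambda$. If at most $n_1$ outcomes had been drawn by then, (11) would give $S_t(P_j,q)\ge(2\lambda-1)h$. This contradicts Lemma 6 with $v=j$.

Consider, then, the round at which new outcome number $n_1+1$ is drawn from $P_j$. By (11), $S_t(P_j,q)\ge\lambda h$. Suppose follower $j+1$ has $T\le n_0/\Lambda$ outcomes. Then (6) gives
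$$S_t(P_{j+1},q)\ge\lambda h-\gamma T-\tfrac17\sqrt{\nu\Lambda T}\ge(\lambda-1)h.$$
This contradicts Lemma 6 with $v=j+1$. Follower $j+1$ has therefore been played more than $n_0/\Lambda$ times.

Calmness at round $t_0$ has probability at least $1/2$ by Lemma 5. It is determined by the earlier history, so it is independent of $\mathcal H_j$. Consequently, each of the $mk$ followers is replayed at least $n_0/(2\Lambda)$ times with probability at least
$$\tfrac12\Lambda^{-C_3}-\mathbb P(\mathcal G^c)\ge\tfrac14\Lambda^{-C_3}.$$
Each replay costs at least $\gamma/4$. By linearity of expectation,
$$\overline R_N\ge mk\cdot\frac\gamma4\cdot\frac{n_0}{2\Lambda}\cdot\frac{\Lambda^{-C_3}}4=\Omega\Big(\frac{hK'}{\Lambda^{C_3+1}}\Big)=\Omega\Big(\frac{\sqrt{\nu K'N}}{\Lambda^{C_3+1+D/2}}\Big).$$
This is the required bound. ∎
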